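# Global Attractivity by Smooth Static Feedback: The Unicycle and a Criterion for Driftless Nonholonomic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Parking laws designed in polar coordinates are singular in Cartesian coordinates and leave out some initial poses. We show that neither defect is necessary when the goal is attractivity without Lyapunov stability. An explicit analytic, time-invariant feedback drives the unicycle to its target from every pose in $\mathbb R^2\times S^1$. We then consider any smooth bracket-generating driftless system of constant rank, in dimension at least three. A smooth static feedback can make a given target globally attractive if and only if some locally Lipschitz feedback gives ultimately bounded solutions and no equilibrium away from the target. Both properties are equivalent to the existence of a strict control Lyapunov function (CLF) on the state space with the target removed. The criterion holds on every compact state space with a nowhere vanishing input field. It also holds for the unicycle among smooth obstacles, the standard trailer systems, and a car with steering limits. For underactuated systems it fails on $\mathbb R^n$, but it always holds on suitable neighborhoods of the target. No convergence rate is claimed.

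## I. Introduction

Two obstructions stand between the unicycle and a smooth time-invariant parking law. Brockett's condition [1] forbids local asymptotic stabilization, and the circle of headings forbids global asymptotic stabilization even under full actuation [2]. On $\mathbb R^n$, giving up Lyapunov stability does not help. Orsi, Praly, and Mareels [3] show that global attractivity is also subject to a condition of Brockett's type.

The usual remedies leave the class of smooth static laws. Some use explicit time dependence [4], and others use switching logic [5]. Rifford and Trélat [6] retain static feedback and, in the absence of singular minimizers, make it smooth outside a closed repulsive set.

A further approach uses singular coordinates, as in Aicardi et al. [7] and Astolfi [8]. Todorovski, Kim, and Krstić [9] equip the polar unicycle with modular strict CLFs, including barrier CLFs that exclude only null sets. Related designs now cover the car [10], a spatial vehicle [11], and the tractor-trailer [12]. In Cartesian coordinates these laws have a singular set, and what they guarantee is attractivity (see [13]). Exceptional sets also occur in obstacle avoidance, where navigation functions must have saddles [14].

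In this paper we ask whether any exceptional set is needed once attractivity is accepted as the goal. For the unicycle, none is (Theorem 1). The index argument behind Brockett's condition forces the basin to have zero Euler characteristic, and the circle of headings supplies exactly this property.

Our main result, Theorem 2, treats all smooth bracket-generating driftless systems of constant rank in dimension at least three, including those with two inputs. *Such a system can be parked from every initial state by smooth static feedback exactly when feedback can keep it ultimately bounded without stopping it anywhere else.* To our knowledge, neither result was known. The proof adapts two ideas from differential topology to the nonholonomic constraint: removing critical points through an end of an open manifold [15], and Wilson's interception of all orbits by disjoint flow boxes [16].

## II. Smooth Feedback Design for the Unicycle

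We consider $\dot x=v\cos\theta$, $\dot y=v\sin\theta$, $\dot\theta=\omega$, with $\theta\in S^1$, and set
$$
\xi=x\cos\theta+y\sin\theta,\qquad \eta=x\sin\theta-y\cos\theta,\qquad \sigma=1-\cos\theta .
$$
In the polar coordinates of [9], $\xi=-\rho\cos\gamma$ and $\eta=\rho\sin\gamma$. The feedback is
$$
\boxed{\ \omega=\sigma^2+\xi^2,\qquad v=(\omega-1)\eta-2\sigma\xi\ }\tag{1}
$$
which is a polynomial in $x,y,\cos\theta,\sin\theta$.

**Theorem 1.** *Under (1), every solution exists for all $t\ge0$ and converges to the origin of $\mathbb R^2\times S^1$.*

*Proof.* The closed loop is
$$
\dot\theta=\omega,\qquad \dot\eta=\omega\xi,\qquad \dot\xi=-\eta-2\sigma\xi ,
$$
and its only equilibrium is the origin. The function $E=\eta^2+\sigma^2\xi^2+\xi^4/2$ is proper and satisfies
$$
\dot E=-2(2-\sin\theta)\,\sigma\omega\xi^2\le0 .
$$
Solutions are therefore bounded. On a solution with $\dot E\equiv0$ we have $\sigma\xi\equiv0$. If $\xi\ne0$ on an interval, then $\theta$ is constant there, contrary to $\dot\theta\ge\xi^2$. Thus $\xi\equiv0$, and then $\eta\equiv0$. By LaSalle's principle, $(\xi,\eta)\to0$ on every solution.

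The heading, lifted to $\mathbb R$, is nondecreasing. If it is bounded, the solution converges to a point, which must be the equilibrium. Suppose it is unbounded. Where $\sigma>0$, introduce the singular coordinates $z=(\eta/\sigma^2,\ \xi/\sigma)$, in the manner of [8]. Then $\dot\theta=\sigma^2(1+z_2^2)$ and
$$
\dot z_1=\sigma(1+z_2^2)(z_2-2z_1\sin\theta),\qquad
\dot z_2=-\sigma\left[z_1+2z_2+(1+z_2^2)z_2\sin\theta\right].
$$
The positive definite form $E_1=3z_1^2+2z_1z_2+z_2^2$ satisfies
$$
\dot E_1=-\sigma|z|^2\left(2+O(|\sin\theta|+|z|^2)\right).
$$
Fix $\varepsilon\in(0,1)$ such that $\dot E_1\le0$ when $E_1\le\varepsilon$ and $\theta\in[-\varepsilon,0)$ modulo $2\pi$. The solution crosses $\theta=-\varepsilon$ at arbitrarily late times. Since $(\xi,\eta)\to0$, one crossing has $E_1<\varepsilon$. From then on, while $\theta<0$, we have $E_1<\varepsilon$ and hence $\dot\theta\le C\theta^4$. Thus $\theta$ never reaches $0$, a contradiction. ∎

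The singular coordinates appear only in the analysis. The origin is unstable, as it must be. A vehicle at the target position with a small positive heading turns almost a full circle, as in the classical example $\dot\theta=1-\cos\theta$.

## III. Strict CLFs on the Punctured State Space

*a) Systems and definitions.* Let $M$ be a connected smooth manifold without boundary, of dimension $n\ge3$, and consider
$$
\dot x=\sum_{i=1}^m u_if_i(x).\tag{2}
$$
We assume throughout that the $f_i$ are smooth, that they span a distribution $\Delta$ of constant rank $r$, and that together with their iterated Lie brackets they span $TM$. In particular, $r\ge2$. Vector fields and curves tangent to $\Delta$ are called *horizontal*. Fix a target $p$, and write $N=M\setminus\{p\}$ and $L_fW=(f_1W,\dots,f_mW)$.

**Definition 1.** Consider a locally Lipschitz feedback on $M$ whose closed-loop solutions exist for all $t\ge0$. It is a *parking feedback* if every solution converges to $p$. It is a *cruising feedback* if there is no equilibrium in $N$ and every solution eventually remains in one fixed compact set.

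**Definition 2.** A *punctured CLF* is a smooth function $W:N\to(0,\infty)$ such that $L_fW\neq0$ everywhere and each sublevel set has compact closure in $M$.

Like a function of the polar angles, a punctured CLF need not have a limit at the target.

*b) Main result.*

**Theorem 2.** *Under the standing assumptions on (2), the following are equivalent.*

1. *There is a smooth parking feedback.*
2. *There is a cruising feedback.*
3. *There is a punctured CLF.*

*Moreover, if $W$ is a punctured CLF, every locally Lipschitz feedback $k$ with $k(p)=0$ and $L_fW\cdot k<0$ on $N$ is a parking feedback.*

The proof moves the set where a candidate CLF fails. A *pair* $(X,W)$ consists of a smooth horizontal field without zeros on $N$ and a smooth real function on $N$. Its *defect* is the closed set
$$
\mathcal D=\{x\in N: XW(x)\ge0\}.
$$

**Proposition 1.** *Let $U\subset O\subset N$ be nonempty open sets, with $O$ connected. Let $(X,W)$ be a pair for which $\mathcal D\setminus U$ is a compact subset of $O$. Then some pair that agrees with $(X,W)$ outside a compact subset of $O$ has its defect in $U$.*

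Proposition 1 is proved in Section IV.

*Proof of Theorem 2.* The implication 1) ⇒ 2) is immediate.

Assume 2). An ultimately bounded flow on a manifold has a compact, globally asymptotically stable invariant set [17, Ch. 3]. The converse Lyapunov theorem [18], [19] gives a smooth proper $W_0:M\to[0,\infty)$ whose derivative is negative outside that set. Approximating the feedback on $N$ by a smooth one, we obtain a pair $(X_0,W_0)$ whose defect has compact closure in $M$.

Let $B_j$, $j\ge1$, be punctured coordinate balls about $p$ of radius $2^{-j}$. Apply Proposition 1 with $(O,U)=(N,B_1)$, and then successively with $(O,U)=(B_j,B_{j+1})$. This is allowed: if the closed set $\mathcal D$ lies in $B_j$, then $\mathcal D\setminus B_{j+1}$ is a compact subset of $B_j$.

Each point of $N$ has a neighborhood on which only finitely many changes occur. The limit is thus a smooth pair $(X,W)$ with empty defect, and $W=W_0$ outside a compact subset of $M$. Hence $e^W$ is a punctured CLF.

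Assume 3), and let $k$ be as in the last statement. By uniqueness, a solution starting in $N$ stays in $N$. Since $W$ decreases, the solution is bounded and complete. If it had an $\omega$-limit point $q\in N$, then $W$ would converge to $W(q)$ along it. Then $W$ would be constant on the orbit of $q$, which is impossible. The solution therefore converges to $p$.

Finally, take a locally finite partition of unity $\chi_j$ on $N$ with compact supports, and set
$$
k=-\Big(\sum_j\varepsilon_j\chi_j\Big)L_fW,\qquad k(p)=0 .\tag{3}
$$
If the $\varepsilon_j>0$ decrease fast enough, the series converges in $C^\infty(M)$. This proves 1). ∎

By the last statement of the theorem, (3) still parks the system under input saturation and unknown positive input gains.

## IV. Construction of the CLF

Fix $O$ and $U$ as in Proposition 1. A *modification* changes a pair only on a compact subset of $O$, so it keeps $\mathcal D\setminus U$ compact in $O$. In this section, $t$ denotes a local coordinate with $X=\partial_t$, called the *height*.

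### A. Moving the defect

**Lemma 1.** *Let $U'$ be open, with $U\subset U'\subset O$. If every point of $\mathcal D\setminus U'$ is joined to $U'$ by a forward or backward orbit segment of $X$ in $O$, then $W$ can be modified so that $\mathcal D\subset U'$.*

*Proof.* Let $x\in\mathcal D\setminus U'$. Its segment may be taken injective. It then lies in a flow box $(a,b)\times D\subset O$, with $x=(0,0)$ and $I\times D\subset U'$ for an open interval $I\not\ni0$. Choose $g\in C_c^\infty(a,b)$ with $g'(0)<0$ and $g'\le0$ outside $I$. Choose a bump function $\beta\ge0$ on $D$ with $\beta(0)=1$.

The function $h_x=g\beta$ satisfies $Xh_x\le0$ outside $U'$ and $Xh_x<0$ near $x$. Finitely many of these neighborhoods cover $\mathcal D\setminus U'$. Add to $W$ a large multiple of the sum of the corresponding $h_x$. ∎

To move the defect across orbits we use strips. A *strip* is an embedded hypersurface $\Sigma\cong[s_0,s_1]\times D^{n-2}$ in $O$, where $D^{n-2}$ is a closed ball, that is transverse to $X$ and whose $s$-curves are horizontal. It *ends in $U$* if its face $s=s_1$ lies in $U$.

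**Lemma 2.** *Suppose that finitely many disjoint strips end in $U$, and that every point of $\mathcal D\setminus U$ is joined to the interior of one of them by an orbit segment in $O$. Then some modification has $\mathcal D\subset U$.*

*Proof.* Thicken the strips along $X$ to disjoint boxes $[-\ell,\ell]\times\Sigma\subset O$, with coordinates $(t,y)$. By Lemma 1, we may assume that $\mathcal D\setminus U$ lies in their interiors. In each box, the defect then has a relative neighborhood
$$
\mathcal N=K_0\cup([-\ell,\ell]\times K),
$$
with $K_0\subset U$ and $K\subset\operatorname{int}\Sigma$ compact.

Extend the field $\partial_s$ of $\Sigma$ to a horizontal field on the box and subtract its $\partial_t$-component. This gives a horizontal field $Y_t(y)$ tangent to the slices, with $Y_0=\partial_s$. Choose $\chi\ge0$ in $C_c^\infty(\operatorname{int}\Sigma)$ such that the time-one flow of $\chi Y_0$ carries $K$ into $U$. Choose $g\in C_c^\infty(-1,1)$ with $g(0)=1$, and for $\varepsilon<\ell/2$ set
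$$
X_\varepsilon=\partial_t+\varepsilon^{-1}g'(t/\varepsilon)\,\chi(y)\,Y_t(y).
$$
This field is horizontal and has no zeros. It sends orbits along the strip and then brings them back.

Let $\Psi(t,y)=(t,\psi_t(y))$ be the orbit through $(-\ell,y)$. Then $\Psi$ is a diffeomorphism of the box. We have $\psi_t=\mathrm{id}$ for $t\le-\varepsilon$, while for $t\ge\varepsilon$ the map $\psi_t=H_\varepsilon$ is independent of $t$. Rescaling $t$ by $\varepsilon$ shows that, uniformly as $\varepsilon\to0$,
$$
\psi_0\to\exp(\chi Y_0),\qquad H_\varepsilon\to\mathrm{id}.\tag{4}
$$
Take a smooth $\beta(t)$ equal to $0$ for $t\le0$ and to $1$ for $t\ge\ell/2$. Define
$$
W_\varepsilon(\Psi(t,y))=W(t,y)+\beta(t)\left[W(t,H_\varepsilon y)-W(t,y)\right].
$$
Then $W_\varepsilon=W$ near the boundary of the box, and $(X_\varepsilon W_\varepsilon)\circ\Psi\to\partial_tW$ uniformly. For small $\varepsilon$, the new defect in the box therefore lies in $\Psi(\mathcal N)$.

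Let $(t,y)\in\mathcal N$. If $y\in K$, then $\Psi(0,y)\in U$ by (4). If $(t,y)\in K_0$, choose $t'$ with $|t'|\ge\varepsilon$ and $|t'-t|\le\varepsilon$. Then $\Psi(t',y)\in U$, again by (4). In both cases the new orbit through $\Psi(t,y)$ meets $U$ inside the box, and Lemma 1 finishes the proof. ∎

It remains to find the strips. They must be wide enough to intercept the defect, yet disjoint. We achieve both by narrowing them until they can be routed like curves.

### B. Narrowing the strips

Let $(A(s),B(s))$ be the linearization of (2) along a trajectory with a smooth control. The trajectory is *regular at $s_0$* if the columns of $(d/ds-A)^jB$, $j\ge0$, span the tangent space there. This implies that the linearization is controllable on every interval around $s_0$. For analytic $(A,B)$, controllability on an interval implies regularity at all its points [20].

The next lemma is a weak form of results of Coron [21] and Sontag [22]. We include a short proof.

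**Lemma 3.** *For each $x$ there is $J$ such that a dense set of $J$-jets of controls makes the trajectory from $x$ regular at its initial time. Moreover, a uniformly small change of a smooth control inside a given interval makes its trajectory regular somewhere in that interval.*

*Proof.* For $j\le J$, the rank condition is the nonvanishing of polynomial minors in the jet, so one example suffices. In privileged coordinates at $x$, the dilated fields $\varepsilon(\delta_{1/\varepsilon})_*f_i$ converge smoothly to bracket-generating polynomial fields [23]. A bracket-generating system has a control with controllable linearization [24, Ch. 1]. By approximation, we may take this control $u$ to be polynomial for the limit system. Its trajectory is then regular at time $0$. By openness, $\varepsilon u$ is an example for (2) when $\varepsilon$ is small.

For the second claim, pick an interior time $s_0$. Take a jet that is regular at the state reached at $s_0$ and whose value is close to $u(s_0)$. Insert it with a cutoff. As the support shrinks, the state at $s_0$ tends to its original value, so the rank condition holds. ∎

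A *regular chart* has coordinates $(t,s,z)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ and a frame of $\Delta$ of the form
$$
X=\partial_t,\qquad Y=\partial_s+a\cdot\partial_z,\qquad Z_l=b_l\cdot\partial_z\quad(1\le l\le r-2),\tag{5}
$$
such that, for some $J$, the fields $\operatorname{ad}_Y^j[\partial_t,Y]$ and $\operatorname{ad}_Y^jZ_l$, $j\le J$, span the $z$-directions everywhere. We call the integral curves of $Y$ *lines*. Each line has constant height.

Every point $x$ has a regular chart. Indeed, Lemma 3 gives an arc $\Gamma$ that is regular at $x$ and not tangent to $X$. Choose coordinates with $X=\partial_t$ and $\Gamma(s)=(0,s,0)$, and a frame (5) with $Y=\Gamma'$ on $\Gamma$. The horizontal field $Y-\sum u_i(s)f_i$ vanishes at $\Gamma(s)$. Hence, along $\Gamma$, the operators $\operatorname{ad}_Y$ and $d/ds-A$ differ by a map with values in $\Delta$. The iterates of $\operatorname{ad}_Y$ on the frame therefore span $T_xM$. All of them except $X$ and $Y$ have only $z$-components. This gives the spanning property at $x$, and so near $x$.

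**Lemma 4.** *Consider a compact family of lines in a regular chart, defined for $s\in[-1,1]$. There are $C,\lambda_0>0$ with the following property. For every line $\Lambda$ of the family, $\lambda\in(0,\lambda_0]$, and $\delta\in(0,1]$, there is a strip over $s\in[-1,1]$, with central curve $\Lambda$, such that:*

1. *its section at each $s$ lies within $C\lambda$ of $\Lambda(s)$;*
2. *the projection of its interior along $\partial_t$ contains every $(s,z)$ with $|s|\le1/2$ and $|z-z_\Lambda(s)|\le\lambda$;*
3. *near $s=1$ it consists of lines at the height of $\Lambda$, and its last section lies within $C\delta\lambda$ of $\Lambda(1)$.*

*Proof.* The constants $c,C>0$ below are independent of $\Lambda$, $\lambda$, and $\delta$. Let $t_*$ be the height of $\Lambda$. Replace $z$ by a coordinate $\zeta(s,z)$ in which $Y=\partial_s$ on the slice $t=t_*$ and $\Lambda$ is $\zeta=0$. The curve $(t_*+w_0(s),s,\zeta(s))$ is horizontal whenever
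$$
d\zeta/ds=F(s,\zeta,w),\qquad w=(w_0,\dots,w_{r-2}),\tag{6}
$$
where $F$ is the $\zeta$-component of $Y+\sum_{l\ge1}w_lZ_l$ at height $t_*+w_0$. Thus the height acts as a control. We have $F(s,\zeta,0)=0$. For $b(s)=F_w(s,0,0)$, the columns of $b,b',\dots,b^{(J)}$ span $\mathbb R^{n-2}$.

Set $\phi(s)=(1-s)^{2J+1}$. We claim that
$$
G(s):=\int_s^1\phi\,bb^{\mathsf T}\ \ge\ c\,\phi(s)^2I .
$$
For a unit vector $e$, the degree-$J$ Taylor polynomial of $b^{\mathsf T}e$ at $1$ has coefficient norm at least $c$. Put $h=1-s$. By scaling, the weighted square integral of this polynomial is at least $ch^{4J+2}$, while that of the remainder is $O(h^{4J+4})$. This proves the claim for small $h$, and monotonicity of $G$ gives the rest.

Choose a smooth $\phi_\delta$ with $0\le\phi_\delta\le\phi$ that vanishes near $1$. Take it so close to $\phi$ that
$$
G_\delta(s):=\delta I+\int_s^1\phi_\delta\,bb^{\mathsf T}\ \ge\ G(s)+\tfrac\delta2I\ \ge\ c(\delta+\phi^2)I .\tag{7}
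$$
For small $\mu\in\mathbb R^{n-2}$, solve (6) backward with
$$
w=-\phi_\delta\,b^{\mathsf T}\mu,\qquad \zeta(1)=\delta\mu .
$$
Both $F$ and $F_\zeta$ are $O(|w|)=O(\phi|\mu|)$. Since $\phi$ decreases, integration and Gronwall's inequality give $|\zeta|\le C(\delta+\phi)|\mu|$ and $|\zeta_\mu|\le C(\delta+\phi)$. Consequently,
$$
\frac d{ds}(\zeta_\mu-G_\delta)=F_\zeta\zeta_\mu-\phi_\delta(F_w-b)b^{\mathsf T}=O\big(|\mu|\,\phi\,(\delta+\phi)\big).
$$
Integrating from $1$ yields $|\zeta_\mu-G_\delta|\le C|\mu|(\delta+\phi^2)$. By (7),
$$
|G_\delta^{-1}\zeta_\mu-I|\le 1/2
$$
on a ball in $\mu$ whose radius is independent of $s$ and $\delta$.

On any smaller ball, $\mu\mapsto G_\delta^{-1}\zeta(s,\mu)$ is an embedding whose image contains the ball of half the radius. The curves with $|\mu|\le C_1\lambda$ thus form a graph over a region of $(s,\zeta)$-space, which is a strip. Since $G_\delta\ge cI$ for $|s|\le1/2$, a fixed large $C_1$ gives 2). The bounds above give 1), and $w=0$ near $s=1$ gives 3). ∎

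**Lemma 5.** *Let $q$ be a point of a regular chart. After a change of the coordinates $(s,z)$, every neighborhood of $q$ contains a coordinate box $I_0\times\Pi$ around $q$, with $\Pi=[-1,1]\times D$, that has the following property.*

*There is an open neighborhood $P\subset\Pi$ of the projection of $q$ such that, for every nondegenerate compact interval $I\subset I_0$, one can choose $\lambda$ and finitely many lines whose strips from Lemma 4 satisfy the following for all $\delta$. They are disjoint, lie in $I\times\Pi$, meet its boundary only in the interiors of the faces $s=\pm1$, and have interiors whose projections cover $P$.*

*Proof.* Put $q=0$, rescale $s$, and change $z$ so that $Y=\partial_s$ on $t=0$. We use the maximum norm. Take a small cube $D$ centered at $0$, and take $I_0$ so short that the lines through $I_0\times\{0\}\times\frac12D$ keep $z\in\frac34D$. Apply Lemma 4 to this family.

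Let $t_0$ be the midpoint of $I$. For an integer $L$, let $\nu(j)\in\{1,\dots,L^{n-2}\}$ number the residue class modulo $L$ of $j\in\mathbb Z^{n-2}$. Let $\Lambda_j$ be the line through
$$
(t_0+L\lambda\nu(j),\ 0,\ \lambda j),\qquad \lambda j\in\tfrac12D .
$$
These points are at least $L\lambda$ apart, so the lines are at least $cL\lambda$ apart at every $s$. A fixed large $L$ makes the strips disjoint. For small $\lambda$ they lie in the box as required.

Now take $(s,z)$ with $z\in\frac14D$ and $|s|$ small. The line of height $t_0$ through this point crosses $s=0$ within $\lambda/2$, in $z$, of some $\lambda j\in\frac12D$. Gronwall's inequality gives
$$
|z-z_{\Lambda_j}(s)|\le e^{C|s|}\left(\tfrac12+C|s|L^{n-1}\right)\lambda\le\lambda
$$
for $|s|<s_*$, where $s_*\in(0,\frac12)$ is independent of $I$ and $\lambda$. Set $P=(-s_*,s_*)\times\operatorname{int}\frac14D$. ∎

### C. Routing the strips

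When $r=2$, a curve that is never parallel to $X$ cannot change the side from which it crosses $X$ within $\Delta$. We therefore choose the curves first and adapt $X$ to them.

**Lemma 6.** *Let $\Omega\subset O$ be a connected open set that meets $U$, and let $\alpha$ be a smooth one-form on $N$ with $\alpha(X)>0$. Consider finitely many germs of immersed horizontal curves, not tangent to $X$, that enter $\Omega$ from distinct boundary points in $O$. They extend to disjoint embedded horizontal arcs in $\Omega$ ending in $U$. Along these arcs there is a smooth horizontal field $X'$, nowhere tangent to them and equal to $X$ near their initial points, with $\alpha(X')>0$.*

*Proof.* Call $(e,X')\in\Delta_x\times\Delta_x$ *admissible* if the two vectors are independent and $\alpha(X')>0$. If $\alpha(e')\ne0$, then $(e',\ \alpha(e')e'\pm k)$ is admissible for every nonzero $k\in\Delta_x\cap\ker\alpha$. For $r\ge3$ the admissible set is connected. For $r=2$ it has two components, distinguished by orientation, and the two signs reach both. Thus, at fixed $x$, any admissible element can be deformed to one with any prescribed first vector $e'$ satisfying $\alpha(e')\neq0$.

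The local horizontal fields on which $\alpha$ does not vanish span $\Delta$. By Chow's theorem, finitely many of their integral curves connect each germ to $U$ inside $\Omega$. Along each piece, with velocity $e$, we continue $X'$ in the form $c\,\alpha(e)e+k$, with $c>0$ and $k\in\Delta\cap\ker\alpha$ nonzero. At each corner, we run through the deformation above during a short inserted time interval.

Express $e$ and $X'$ by their minimum-norm coefficients in the $f_i$. Use the coefficients of $e$ as a control, and smooth both sets of coefficients away from the initial germ. If the inserted intervals and smoothing errors are small, the trajectory stays in $\Omega$, ends in $U$, and is admissible together with $X'$. These properties survive uniformly small changes of the control away from the initial germ.

It remains to remove intersections. Choose $h>0$ so that all such nearby curves are injective on intervals of length $3h$ and have disjoint initial pieces of that length. By Lemma 3, make each curve regular somewhere inside each complete interval $[jh,(j+1)h]$, $j\ge1$. Choose $n$ control variations supported in each such interval that give independent displacements at its end.

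At any possible intersection, one of these intervals moves one of the two points in all directions and leaves the other fixed. By the parametric transversality theorem, a generic small variation makes the two-point maps transverse to the diagonal of $M\times M$. Their domains have dimension two and the diagonal has codimension $n\ge3$. Hence there are no intersections. ∎

*Proof of Proposition 1.*

*Step 1: disjoint boxes.* Cover $\mathcal D\setminus U$ by finitely many compact sets $[t^-,t^+]\times K$, with $t^-<t^+$, each in a regular chart in $O$. We treat them in turn and choose disjoint *plates* $\{t\}\times\Pi$.

For $y\in K$, the segment $[t^-,t^+]\times\{y\}$ meets the earlier plates in finitely many points, since they are compact and transverse to $X$. Apply Lemma 5 at another interior point of the segment, with a box that avoids those plates. Finitely many of the resulting sets $P$ cover $K$. In their boxes, choose plates at distinct heights in $(t^-,t^+)$.

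Thicken all the plates to disjoint boxes $Q_i=I_i\times\Pi_i$, so thin that they do not cover $U$. The set $\Omega=O\setminus\bigcup_iQ_i$ meets $U$. It is connected, because the $Q_i$ are disjoint closed coordinate boxes. By Lemma 1, we may assume
$$
\mathcal D\subset U':=U\cup\bigcup_i(\operatorname{int}I_i\times P_i).
$$
Fix in each $Q_i$ the lines provided by Lemma 5.

*Step 2: prolonging the lines.* A partition of unity gives a one-form $\alpha$ with $\alpha(X)>0$ on $N$ and $\alpha=-dW$ outside $U'$. Apply Lemma 6 to the lines as they leave the faces $s=1$. Extend $X'-X$ from the resulting arcs to a horizontal field with compact support in $\Omega$, keeping $\alpha(X')>0$. Then $X'$ has no zeros and equals $X$ near the boxes. The defect of $(X',W)$ still lies in $U'$.

*Step 3: prolonging the strips.* Near each arc $\Gamma$ there is a function $\tau$ with $\tau|_\Gamma=0$ and $X'\tau>0$. We may take it equal to $t-t_*$ near the initial point, where $t_*$ is the height of the line. Such functions exist locally because $X'$ is not tangent to $\Gamma$, and a partition of unity joins them.

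Extend $\Gamma'$ to a horizontal field $\tilde Y$ that equals $Y$ near the initial point, and put
$$
\hat Y=\tilde Y-\frac{\tilde Y\tau}{X'\tau}\,X' .
$$
This field is horizontal, is tangent to $\{\tau=0\}$, and has $\Gamma$ as an integral curve.

Nothing so far depends on $\delta$. Continue each strip of Lemma 5 by flowing its last section along $\hat Y$. By property 3) of Lemma 4, the junction is smooth, and the continuation shrinks to $\Gamma$ as $\delta\to0$. For small $\delta$, the prolonged strips are therefore embedded, disjoint, transverse to $X'$, and end in $U$.

Every point of the defect outside $U$ lies in some $I_i\times P_i$, so its orbit meets the interior of a strip inside $Q_i$. Lemma 2 completes the proof. ∎

## V. Vehicles, Barriers, and Topology

*a) Passivity-based cruising.* The damping method of Jurdjevic and Quinn [25] gives a simple way to verify condition 2) of Theorem 2.

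**Corollary 1.** *Let $X$ be a smooth horizontal field without zeros on $M$, and let $V:M\to[0,\infty)$ be smooth and proper, with $XV\le0$. Suppose that all complete orbits of $X$ contained in $\{L_fV=0\}$ lie in one compact set. Then every target admits a smooth parking feedback.*

*Proof.* Along $X-\sum_i(f_iV)f_i$ we have $\dot V=XV-|L_fV|^2\le0$. At an equilibrium, $L_fV=0$ and hence $X=0$, which is excluded. LaSalle's principle gives ultimate boundedness, and Theorem 2 applies. ∎

**Corollary 2.** *Every target admits a smooth parking feedback in each of the following cases.*

1. *System (2) on a compact manifold, when some $f_i$ has no zeros. This includes attitude kinematics on $SO(3)$ with two angular velocity inputs.*
2. *The unicycle on $\Omega\times S^1$, where $\Omega\subset\mathbb R^2$ is a connected domain with compact smooth boundary, possibly empty.*
3. *The planar unicycle with any number of on-axle trailers and unrestricted hitch angles.*
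4. *The car $\dot x=v\cos\theta$, $\dot y=v\sin\theta$, $\dot\theta=v\kappa$, $\dot\kappa=w$ on $\mathbb R^2\times S^1\times(-\bar\kappa,\bar\kappa)$, for any $\bar\kappa>0$.*

*Proof.* For 1), take $X=f_i$ and $V=0$.

For 2), take $X=\partial_\theta$. Let $V$ be a proper function of the position with compact critical set, equal to the inverse distance near $\partial\Omega$ and to $x^2+y^2$ near infinity. If $\nabla V\cdot(\cos\theta,\sin\theta)$ vanishes along an orbit of $X$, then $\nabla V=0$ there.

For 3), use the same $X$ with $V=x^2+y^2$ for the tractor. The hitch angles range over a compact set, and the system is bracket generating [26].

For 4), fix $\kappa_0\in(0,\bar\kappa)$ and put $e=(\cos\theta,\sin\theta)$. The point $c=(x-\sin\theta/\kappa_0,\ y+\cos\theta/\kappa_0)$ satisfies $\dot c=v(1-\kappa/\kappa_0)e$. Take
$$
V=\frac{|c|^2}2+\int_{\kappa_0}^{\kappa}\frac{s-\kappa_0}{\bar\kappa^2-s^2}\,ds ,
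$$
and define $X$ by $v=1$, $w=(\bar\kappa^2-\kappa^2)(c\cdot e)/\kappa_0$. Then $V$ is proper and $XV=0$. On an orbit in $\{L_fV=0\}$ we have $\kappa\equiv\kappa_0$, and so $c\cdot e\equiv0$. Since $c$ is constant while $e$ rotates, $c=0$. ∎

In cases 2) and 4), the punctured CLF is a barrier function. Every collision-free unicycle pose is parked without collision, and the car never reaches its steering limit.

*b) The remaining obstruction.* The following argument is of the kind used in [3] and [27].

**Proposition 2.** *If $r<n$ and a parking feedback exists, then $\chi(M)=0$.*

*Proof.* Take $W_0$ as in the proof of Theorem 2. A large sublevel set of $W_0$ is a compact manifold and a deformation retract of $M$. The closed-loop field points inward on its boundary and vanishes only at $p$. Near $p$, the field omits a direction outside $\Delta_p$, so its index is zero. The Poincaré–Hopf theorem gives the claim. ∎

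Thus no parking feedback exists for the nonholonomic integrator on $\mathbb R^3$, or for the unicycle with an unwrapped heading $\theta\in\mathbb R$. We do not claim that $\chi(M)=0$ is sufficient.

*c) Local attractivity.* Locally there is no obstruction at all.

**Corollary 3.** *For every system (2), each neighborhood of $p$ contains a connected open neighborhood $M'$ of $p$ on which a smooth parking feedback exists.*

*Proof.* Work in a small coordinate ball. Leave $p$ along an immersed regular arc and return by Chow's theorem. Round all corners with nonzero velocity, which is possible since $r\ge2$, and correct the endpoint by a variation on the regular arc. This gives a smooth immersed horizontal loop through $p$. Using Lemma 3 and the same correction, make it regular somewhere in each interval of a fine partition.

The transversality argument of Lemma 6 now applies among loops through $p$. Any two distant parameters are separated by a regular interval on each side of the loop. A variation in the earlier interval, canceled in the later one, moves exactly one of the two points and keeps the loop closed. We may therefore take the loop to be embedded.

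In tubular coordinates $(s,z)\in S^1\times\mathbb R^{n-1}$, the horizontal graphs over $s$ obey a periodic control system for $z$. Its linearization is controllable because the loop is regular. A smooth periodic linear feedback then makes the loop an asymptotically stable orbit of a horizontal field with $\dot s=1$. This is a cruising feedback on the basin $M'$ of the loop, and Theorem 2 applies to $M'$. ∎

## VI. Comparing with Polar Feedback

The polar laws of [9] come with $\mathcal{KL}$ estimates in their own coordinates. The laws obtained here have no such estimate when $r<n$, and a solution may pass close to the target before its final approach. Apart from (1), they are also not in closed form.

In exchange, they are smooth everywhere and exclude no initial state. The strict CLF also bounds the time of first arrival. Let $K\subset M$ be compact and let $U$ be an open neighborhood of $p$. Choose $c>0$ with $W\le c$ on $K\setminus U$. Under (3), $\dot W\le-2a$ on the compact set $\{W\le c+1\}\setminus U$, for some $a>0$. With sufficiently small disturbances and measurement errors, $\dot W\le-a$ there. Since $W>0$, every solution from $K$ enters $U$ by time $c/a$. An almost global feedback has no such bound near an excluded invariant set that stays away from the target, if it is smooth there.
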